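# AGM Belief Change with Nested Conditionals: Finite Models and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study AGM belief change in a language where a Lewis conditional and finitely many belief operators can be nested freely. Following Bonanno, contraction and revision are defined through believed conditionals. We axiomatize the resulting logic. We then prove that it keeps the finite model property under the addition of any ordinary postulates, that is, universal conditions on the belief sets and their one-step changes, with finitely many fixed formulas as parameters. For finite sets of such postulates derivability is decidable. This gives an algorithm for triviality questions like Gärdenfors' that concern finitely many AGM belief sets obeying the Ramsey test. With one belief operator and no parameters, every such extension is finitely axiomatizable and conservative. Decidability fails if either of two restrictions is dropped. For arbitrary axioms about belief in non-nested conditionals, triviality is undecidable. Without the two axioms specific to AGM, finitely many ordinary postulates with parameters can yield an undecidable logic.

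## 1 Introduction

The beliefs that an agent gives up or acquires are often about conditionals. A physician may believe that either the test was contaminated or the patient will recover if treated. She may later have to withdraw this belief, or ask what a colleague would believe if it were false. The theory of Alchourrón, Gärdenfors and Makinson ([1]) is usually applied only to Boolean formulas, and the main reason is a theorem of Gärdenfors ([14]). Suppose that a conditional $\phi>\psi$ is believed exactly when revision by $\phi$ leads to belief in $\psi$ (the Ramsey test). Then the AGM postulates can hold for a belief set and its expansions only in trivial cases.

Bonanno ([6]) characterized AGM contraction by frames that combine a Kripke belief relation with a Stalnaker-Lewis selection function. In his semantics
$$\psi\in K\div\phi\iff \mathbb B\psi\wedge\mathbb B(\neg\phi>\psi),\qquad \psi\in K*\phi\iff\mathbb B(\phi>\psi), \tag{1}$$
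where $\phi$ and $\psi$ are Boolean. He asked whether the modal language can take AGM belief change beyond Boolean formulas, and whether the framework can accommodate iteration. Both questions lead to a general problem. Given principles of belief change, can one determine what follows from them when they are applied, through (1), to every formula?

We prove that one can, provided that the principles concern finitely many belief sets, each satisfying AGM, and mention only these sets and their one-step changes. The belief sets may belong to different agents or to different stages of an iterated change. Every formula consistent with such principles has a finite model of bounded size in which the principles are valid (Proposition 1). The proof uses Gärdenfors' argument as a tool: it shows that two AGM belief sets with a common conditional are nested or incompatible, and this makes a filtration possible.

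For a single belief set and postulates without parameters, the passage to the nested language never produces a new constraint on belief change (Proposition 2). On the other hand, no algorithm decides which axioms of Bonanno's modal language lead to triviality (Proposition 3). We also determine the logic of his original frames, which is stronger than AGM and is not finitely axiomatizable (Proposition 4).

## 2 AGM contraction in a nested language

Fix a countably infinite set of atoms and a finite nonempty index set $I$. The language $\mathcal L$ is built from the atoms by the Boolean connectives, a binary operator $>$, and unary operators $\mathbb B_i$ for $i\in I$. There is no restriction on nesting. We write $\Box\phi$ for $\neg\phi>\bot$, $\Diamond$ for $\neg\Box\neg$, and $\mathbb P_i$ for $\neg\mathbb B_i\neg$. When $|I|=1$ we omit the index.

A *choice function* on a set $S$ assigns to every nonempty $E\subseteq S$ a nonempty set $c(E)\subseteq E$. It is *ranked* if
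$$c(E)\cap E'\neq\varnothing\quad\text{implies}\quad c(E\cap E')=c(E)\cap E'.$$
A choice function is ranked if and only if it selects the best elements of a total preorder, namely the one given by $x\le y$ iff $x\in c(\{x,y\})$ ([2]). Lower elements are better, and equivalence classes are called *levels*.

**Definition 1.** A *Lewis frame* is a tuple $\langle S,(\mathcal B_i)_{i\in I},f\rangle$, where $S\ne\varnothing$, each $\mathcal B_i$ is a serial relation on $S$, and each $f(s,\cdot)$ is a ranked choice function on $S$ satisfying Weak Centering: $s\in f(s,E)$ whenever $s\in E$.

It is an *AGM frame* if, for all $u\in S$ and $i\in I$, the function $F(E)=\bigcup_{s\in\mathcal B_i(u)}f(s,E)$ satisfies:

1. if $E$ meets $\mathcal B_i(u)$, then $F(E)\subseteq\mathcal B_i(u)$;
2. $F$ is ranked.

The requirements on $f$ are conditions 4(a), (b), (d) and (e.1) of [6, Definition 2], imposed at all states. Condition 1 is 4(c). Condition 2 is a weakening of 4(e.2), to which we return in Proposition 4.

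A *model* is a frame with a valuation, and $\Vert\phi\Vert$ denotes the truth set of $\phi$. The modal clauses are:

- $s\models\phi>\psi$ iff $\Vert\phi\Vert=\varnothing$ or $f(s,\Vert\phi\Vert)\subseteq\Vert\psi\Vert$;
- $s\models\mathbb B_i\phi$ iff $\mathcal B_i(s)\subseteq\Vert\phi\Vert$.

Thus $\Box\phi$ says that $\phi$ is true at every state.

**Definition 2.** The logic $\mathsf L$ has the rules of modus ponens and necessitation for $\Box$. Its axioms are the tautologies, the S5 axioms for $\Box$, the distribution axiom for each operator $\mathbb B_i$ and $\phi>(\cdot)$, the formulas $\neg\mathbb B_i\bot$, and:

- (L1) $\Box\psi\to\big((\phi>\psi)\wedge\mathbb B_i\psi\big)$
- (L2) $\Box(\phi\leftrightarrow\psi)\to\big((\phi>\chi)\leftrightarrow(\psi>\chi)\big)$
- (L3) $\phi>\phi$
- (L4) $(\phi>\psi)\to(\phi\to\psi)$
- (L5) $((\phi\wedge\psi)>\chi)\to(\phi>(\psi\to\chi))$
- (L6) $\big(\neg(\phi>\neg\psi)\wedge(\phi>\chi)\big)\to((\phi\wedge\psi)>\chi)$

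The logic $\mathsf{AGM}$ has two further axioms:

- (P) $(\mathbb P_i\phi\wedge\mathbb B_i\psi)\to\mathbb B_i(\phi>\psi)$
- (R) $\big(\neg\mathbb B_i(\phi>\neg\psi)\wedge\mathbb B_i(\phi>\chi)\big)\to\mathbb B_i((\phi\wedge\psi)>\chi)$

Throughout, $\phi,\psi,\chi$ range over all of $\mathcal L$.

It is immediate that $\mathsf L$ is sound for Lewis frames and $\mathsf{AGM}$ for AGM frames.

**Remark 1.** Fix a state $u$ of an AGM model and an index $i$. Let $K$ be the set of formulas believed at $u$, and define contraction on $\mathcal L$ by (1). With $F(\varnothing)=\varnothing$, we have $\psi\in K\div\phi$ iff $\mathcal B_i(u)\cup F(\Vert\neg\phi\Vert)\subseteq\Vert\psi\Vert$. This is Grove's construction ([17]) for a total preorder with first level $\mathcal B_i(u)$. Hence all eight AGM contraction postulates hold for all formulas, with "tautology" read as "true at every state of the model".

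Conversely, in any Lewis model, $\mathbb B_i(\phi>\chi)$ holds at $u$ iff $(\phi\to\chi)\in K\div\neg\phi$. Vacuity therefore gives (P). Conjunctive Inclusion, applied to $\neg(\phi\wedge\psi)\wedge\neg\phi$, gives (R). So these two axioms are exactly what AGM adds to $\mathsf L$.

## 3 Finite models and the limits of decidability

A *scheme* is a formula that may contain variables $x,y,\dots$. Its *instances* result from replacing the variables by arbitrary formulas of $\mathcal L$. It is *valid* in a model if it is true at every state under every assignment of subsets of $S$ to its variables. We write $\mathsf{AGM}+\Sigma$ for the logic obtained by adding all instances of the schemes in $\Sigma$ as axioms, and similarly for $\mathsf L$.

**Definition 3.** Let $\Pi\subseteq\mathcal L$ be a set of fixed formulas, called *parameters*. An *ordinary postulate* is a Boolean combination of parameters and of expressions
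$$\Box\alpha,\qquad\mathbb B_i\alpha,\qquad\mathbb B_i(\alpha>\beta),$$
where $\alpha$ and $\beta$ are Boolean combinations of variables and parameters.

By (1) and Remark 1, these are the universal conditions that can be stated in terms of the parameters, entailment, and membership in the sets $K_i$, $K_i\div\alpha$ and $K_i*\alpha$. Here are some examples, with $\pi$ a parameter.

- Two agents never contradict each other: $\mathbb B_1x\to\mathbb P_2x$.
- $K_2=K_1\div\pi$: $\;\mathbb B_2x\leftrightarrow\big(\mathbb B_1x\wedge\mathbb B_1(\neg\pi>x)\big)$.
- $K_2=K_1*\pi$: $\;\mathbb B_2x\leftrightarrow\mathbb B_1(\pi>x)$.
- The first Darwiche-Pearl postulate ([11]) for this revision: $\Box(x\to\pi)\to\big(\mathbb B_2(x>y)\leftrightarrow\mathbb B_1(x>y)\big)$.

Any finite tree of expansions, contractions and revisions by given formulas, with consistent outcomes, can be described in this way. Gärdenfors' theorem is an example. For atoms $p,q$, the postulates $\mathbb B_1x\leftrightarrow\mathbb B_0(p\to x)$ and $\mathbb B_2x\leftrightarrow\mathbb B_0(q\to x)$ yield
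$$\neg\big(\mathbb P(p\wedge q)\wedge\mathbb P(p\wedge\neg q)\wedge\mathbb P(\neg p\wedge q)\big) \tag{2}$$
for $\mathbb P=\mathbb P_0$ (see Lemma 1(c)).

The following is our main result. All proofs are in the Appendix.

**Proposition 1.** *Let $\Pi$ be finite and let $\Sigma$ be any set of ordinary postulates with parameters in $\Pi$.*

*(A) A formula $\phi\in\mathcal L$ is a theorem of $\mathsf{AGM}+\Sigma$ if and only if it is true at every state of every finite AGM model in which $\Sigma$ is valid.*

*(B) It suffices to consider models whose size is below a bound computable from $\phi$, $\Pi$ and $I$. For fixed $I$ the bound is doubly exponential, and it does not depend on $\Sigma$.*

*(C) There is an algorithm that, given a finite such $\Sigma$ and a formula $\phi$, decides whether $\phi$ is a theorem of $\mathsf{AGM}+\Sigma$.*

With one belief operator more can be said. A postulate without parameters has a classical interpretation in a total preorder on a finite set. Its variables range over subsets, $\Box\alpha$ says that $\alpha$ is the whole set, $\mathbb B\alpha$ says that the best elements lie in $\alpha$, and $\mathbb B(\alpha>\beta)$ says that the best elements of $\alpha$ lie in $\beta$. This is the usual semantics of AGM, in which conditionals are not propositions.

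**Proposition 2.** *Let $|I|=1$ and let $\Sigma$ be any set of ordinary postulates without parameters.*

*(A) $\mathsf{AGM}+\Sigma=\mathsf{AGM}+\Sigma_0$ for some finite $\Sigma_0\subseteq\Sigma$. In particular, the logic is decidable.*

*(B) An ordinary postulate without parameters has all its instances derivable in $\mathsf{AGM}+\Sigma$ if and only if it holds in every finite total preorder in which $\Sigma$ holds.*

We turn to the hypotheses of Proposition 1. Call a scheme *flat* if it belongs to the modal language $\Phi$ of [6], with variables in place of atoms. That is, conditionals have Boolean arguments and belief operators are not nested. Unlike an ordinary postulate, a flat scheme may contain an expression such as $\mathbb B(z\leftrightarrow(x>y))$. Following Gärdenfors, call a logic with one belief operator *trivial* if it proves (2).

**Proposition 3.** *Let $|I|=1$.*

*(A) There is a computable sequence of flat schemes $\theta_1,\theta_2,\dots$ such that it is undecidable, given $n$, whether $\mathsf{AGM}+\theta_n$ is trivial. Moreover, for every model in the sense of [6] there is an AGM model, with the same beliefs and contraction function on Boolean formulas, in which all Boolean instances of all the $\theta_n$ are true.*

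*(B) There is a finite set $\Sigma$ of ordinary postulates, with six atoms as parameters, such that $\mathsf L+\Sigma$ is undecidable.*

The schemes in (A) behave like the principles in Gärdenfors' theorem. Restricted to Boolean formulas, they place no constraint on contraction. Some of them become trivializing when conditionals are substituted, and no algorithm can tell which.

Finally, we return to the frames of [6]. For $|I|=1$, call a Lewis frame a *Bonanno frame* if it satisfies his Definition 2 whichever state is taken as actual. In a Lewis frame his condition 4(e.2), at a state $u$, is equivalent to the following.

> (∗) If $E'\subseteq E$ and $F(E)\cap E'\neq\varnothing$, then for every $s\in\mathcal B(u)$ there is $\hat s\in\mathcal B(u)$ with $f(s,E')\subseteq f(\hat s,E)$.

This implies that $F$ is ranked, so Bonanno frames are AGM frames. For $n\ge1$ consider the axiom
$$\Big(\mathbb P\neg(\phi>\neg\psi)\wedge\mathbb P\bigwedge_{k=1}^n\neg\big((\phi\wedge\psi)>\neg\chi_k\big)\Big)\to\mathbb P\bigwedge_{k=1}^n\neg(\phi>\neg\chi_k). \tag{R$_n$}$$
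Axiom (R$_1$) is equivalent to (R).

**Proposition 4.** *The logic $\mathsf{AGM}+\{(\mathrm R_n):n\geq1\}$ is sound and complete for Bonanno frames, has the finite model property, and is decidable. It cannot be axiomatized by adding finitely many schemes to $\mathsf L$.*

## 4 Related literature

Bonanno's later papers ([7, 8]) extend his semantics to update and revision and match individual postulates with frame properties and modal axioms. Our (P) and (R) are translations of that kind. We know of no earlier finite model theorem for arbitrary ordinary extensions of such a logic in the nested language.

Most responses to Gärdenfors' theorem weaken one of its assumptions. Giordano, Gliozzi and Olivetti ([15]) restrict some postulates to the non-conditional part of an epistemic state. Grahne ([16]) replaces revision by update. Leitgeb ([19]) treats the conditionals as non-descriptive. Rott ([22]) shows that, for natural methods of iterated revision, Preservation can be kept for flat conditionals but not for nested ones. We keep the postulates and the Ramsey test for all formulas, but only for finitely many belief operators.

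The logics of Board ([5]) and of Baltag and Smets ([3]) allow nested conditional beliefs, which they take as primitive. Here the conditional is a single operator shared by all belief sets. It obeys modus ponens, and an agent may be uncertain about it. Sharing the conditional is what gives rise to triviality theorems.

The closest general result is Lewis' theorem ([21]) that logics with finitely many non-iterative axioms are decidable. It does not apply here, since (P), (R) and ordinary postulates place one operator inside another. Proposition 3(B) shows that this difference matters. The conditional axioms are a version of Lewis' system VWU ([20]). Turán and Yaggie ([24]) use a formal notion of postulate similar to Definition 3 to study a different question, the characterizability of classes of revision operators.

Propositions 1 and 2 together parallel the theorems of Bull ([9]) and Fine ([12]) on extensions of S4.3, and our use of well-quasi-orders follows Fine. Undecidable modal logics and undecidable properties of logics are well known ([10]), as is the use of commuting operators to encode tilings ([13]). The new point in Proposition 3 is the restricted form of the axioms. Sauerwald and Beierle ([23]) show that an iterated revision operator can simulate a Turing machine. That result concerns individual operators rather than the consequences of postulates.

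## 5 Conclusion

Bonanno's definition of contraction extends to arbitrarily nested formulas, and the resulting theory stays decidable under any finite set of ordinary postulates. This answers his first question. His second question receives a partial answer: one can decide whether the framework accommodates a given finite pattern of iterated changes, with AGM and the Ramsey test at every stage. Proposition 1 does not cover postulates that quantify over the first input of an iterated change.

We have not determined the exact complexity of the decision problem. We also leave open whether Proposition 1 holds for Stalnaker's single-valued selection functions, since our construction relies on ties.

## A Appendix

### The canonical space

Let $\Lambda$ be $\mathsf L$ together with any further axioms, and let $w_0$ be a maximal $\Lambda$-consistent set. Let $W$ consist of the maximal $\Lambda$-consistent sets that contain every $\phi$ with $\Box\phi\in w_0$. Put $|\phi|=\{w\in W:\phi\in w\}$. We use the following standard facts.

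- The sets $|\phi|$ are the clopen sets of a compact Hausdorff topology on $W$, in which disjoint closed sets are separated by a clopen set.
- By S5, $w_0\in W$, and for $w\in W$ we have $\Box\phi\in w$ iff $|\phi|=W$.
- By (L1) and (L2), $|\phi>\psi|$ depends only on $a=|\phi|$ and $b=|\psi|$. We denote it by $a>b$.
- For $u\in W$, let $Z_i(u)$ consist of the maximal consistent sets that contain every $\phi$ with $\mathbb B_i\phi\in u$. It is a nonempty closed subset of $W$, and $\mathbb B_i\phi\in u$ iff $Z_i(u)\subseteq|\phi|$.

A *ranking* is a total preorder $\preceq$ on the clopen sets in which $\varnothing$ is strictly last and $a\cup b$ is tied with the better of $a$ and $b$. We write $\prec$ for its strict part and $\sim$ for ties. It *represents* a relation $\Rightarrow$ if
$$a\Rightarrow b\quad\text{iff}\quad a=\varnothing\ \text{ or }\ a\prec a\setminus b.$$

**Lemma 1.**

*(a) For each $w\in W$, the relation $w\in(a>b)$ is represented by a ranking $\preceq_w$. Every clopen set containing $w$ is best in it.*

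*(b) Suppose that $\Lambda$ contains $\mathsf{AGM}$, and let $Z=Z_i(u)$. The relation $Z\subseteq(a>b)$ is represented by a ranking $\preceq_Z$, and*
$$a\prec_Zb\iff a\prec_wb\text{ for all }w\in Z, \tag{A1}$$
$$a\sim_ZW\iff a\cap Z\neq\varnothing. \tag{A2}$$

*(c) If $\Lambda$ contains $\mathsf{AGM}$, any two sets of the form $Z_i(u)$ are disjoint or nested.*

*Proof.* Let $\Rightarrow$ be the relation in (a) or in (b). For nonempty $a$, the set $\{b:a\Rightarrow b\}$ is a proper filter containing $a$.

Fix a finite clopen partition of $W$. For a nonempty set $E$ of cells, let $c(E)$ be the least set of cells with $\bigcup E\Rightarrow\bigcup c(E)$. Then $c$ is a choice function. Suppose that $c(E)$ meets $E'$. Axiom (L5) gives $c(E)\cap E'\subseteq c(E\cap E')$. The converse inclusion follows from (L6) in case (a) and from (R) in case (b). So $c$ comes from a total preorder on the cells.

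Define $a\prec b$ to mean that $a\neq\varnothing$ and $a\cup b\Rightarrow W\setminus b$. For unions of cells, this compares the best cells of $a$ and $b$. Any finitely many clopen sets are unions of cells of one partition, so this defines a ranking that represents $\Rightarrow$.

If $W\prec_wa$, then $w\notin a$ by (L4). This completes (a). Statement (A1) is immediate from the definition of $\prec$. Statement (A2) follows from $\mathbb B_i\psi\leftrightarrow\mathbb B_i(\top>\psi)$, which is derivable from (P), (L4) and $\neg\mathbb B_i\bot$.

For (c), which is Gärdenfors' argument, suppose that $w\in Z\cap Z'$ and that neither set contains the other. Choose a clopen set $a$ that meets $Z$ and misses $Z'$, and a clopen set $b$ that meets $Z'$ and misses $Z$. By (A2), $a\prec_Zb$ and $b\prec_{Z'}a$. By (A1), $a\prec_wb\prec_wa$, a contradiction. ∎

Let $\preceq_W$ be the ranking that ties all nonempty clopen sets. By part (a), it satisfies (A1) and (A2) with $Z=W$. For all the sets under consideration, (A1) gives
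$$Z'\subseteq Z\text{ and }a\prec_Zb\quad\text{imply}\quad a\prec_{Z'}b. \tag{A3}$$

### Proof of Proposition 1

Soundness holds because every formula denotes a set of states. For completeness, let $\Lambda=\mathsf{AGM}+\Sigma$, suppose that $\phi$ is not a theorem, and choose $w_0$ containing $\neg\phi$.

Let $\Gamma$ be the set of subformulas of $\phi$ and of the parameters. Let $\mathcal T$ be the partition of $W$ by agreement on $\Gamma$. We call its members *types*. Choose a point $u_t$ in each type $t$, and put
$$\mathcal Z=\{Z_i(u_t):t\in\mathcal T,\ i\in I\}\cup\{W\}.$$
By Lemma 1(c), each $w\in W$ belongs to a least member $\lambda(w)$ of $\mathcal Z$. The *profile* of $w$ is the pair consisting of $\lambda(w)$ and the restriction of $\preceq_w$ to $\mathcal T$. There are finitely many profiles. Choose a representative point for each profile that occurs.

**Step 1: the states.** Take a finite clopen partition $S$ of $W$ that refines $\mathcal T$ and has the following properties.

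- (S1) All points $w$ of a cell give the same restriction of $\preceq_w$ to $\mathcal T$.
- (S2) No cell meets two disjoint members of $\mathcal Z$.
- (S3) The cell of a representative meets only those members of $\mathcal Z$ that contain the representative.

Property (S1) can be achieved because $\{w:t\prec_wt'\}$ is clopen. For (S2), separate each disjoint pair by a clopen set. For (S3), take sufficiently small, pairwise disjoint clopen neighborhoods of the representatives. With $n=2^{|\Gamma|}$ and $z=n|I|+1$, the common refinement satisfies
$$|S|\le n\cdot n^n\cdot2^{z^2}\cdot(n^nz+1). \tag{A4}$$

For a cell $s$, let $t(s)$ be its type and let $\le_s^0$ be the preorder on $\mathcal T$ given by (S1). By (S2) and Lemma 1(c), the members of $\mathcal Z$ that meet $s$ form a chain. Let $\lambda(s)$ be the least of them. Then, for $Z\in\mathcal Z$,
$$s\cap Z\neq\varnothing\iff\lambda(s)\subseteq Z. \tag{A5}$$
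By (S3), the profile of any point of $W$ equals $(\lambda(s),\le_s^0)$ for some cell $s$.

**Step 2: the selection function.** Call a cell $x$ *leading for $Z$* if $x\sim_Zt(x)$. Every type has a leading cell, and its non-leading cells are strictly worse in $\preceq_Z$.

For $s\in S$, put $Z=\lambda(s)$ and define a total preorder $\le_s$ on $S$ by refining $\preceq_Z$. Distinct levels of $\preceq_Z$ keep their order. Within one level:

- the leading cells are ordered as their types are ordered by $\le_s^0$;
- the non-leading cells are placed first, tied with each other and with the best leading cells of that level, if there are any.

Let $f(s,E)$ be the set of $\le_s$-best members of $E$.

We claim that comparing types by their $\le_s$-best cells gives back $\le_s^0$. The best cells of a type are its leading cells, so the claim holds by definition for types that are tied in $\preceq_Z$. If $t\prec_Zt'$, then the best cells of $t$ precede those of $t'$. In this case $t<_s^0t'$ also holds, by (A1) applied to a point of $s\cap Z$. This proves the claim.

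Weak Centering holds as well. The cell $s$ meets $Z$, so by (A2) it lies in the first level and is leading. Its type is $\le^0_s$-best by Lemma 1(a).

**Step 3: the selection function reproduces each $\preceq_Z$.** Fix $Z\in\mathcal Z$ and let $B_Z$ be the set of cells that meet $Z$. We prove that, for every nonempty $E\subseteq S$,
$$\bigcup_{s\in B_Z}f(s,E)=\{x\in E:x\preceq_Zy\text{ for all }y\in E\}. \tag{A6}$$

Let $s\in B_Z$. By (A5) and (A3), $y\prec_Zx$ implies $y\prec_{\lambda(s)}x$, and hence $y<_sx$. This gives the inclusion from left to right.

Conversely, let $x$ be $\preceq_Z$-best in $E$. Let $U$ be the union of all cells $y$ with $x\preceq_Zy$. Since $U\sim_Zx$, (A1) provides a point $w\in Z$ with $x\preceq_wU$. Thus
$$x\preceq_wy\quad\text{for every cell }y\text{ with }x\preceq_Zy. \tag{A7}$$
Choose a cell $s$ with the profile of $w$, and put $Z'=\lambda(s)=\lambda(w)$. Then $Z'\subseteq Z$, so $s\in B_Z$. Suppose that $y<_sx$ for some $y\in E$. There are two cases.

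*Case 1: $y\prec_{Z'}x$.* Since $w\in Z'$, we get $y\prec_wx$, contrary to (A7).

*Case 2: $y\sim_{Z'}x$.* Then $x$ is not placed first within its level. Hence $x$ is leading for $Z'$, and there is a leading cell $y'\sim_{Z'}x$ with $t(y')\prec_wt(x)$. Let $v$ be a $\preceq_w$-best cell of the type $t(y')$. Then
$$v\sim_wt(y')\prec_wt(x)\preceq_wx.$$
On the other hand, $x\sim_{Z'}y'\sim_{Z'}t(y')\preceq_{Z'}v$, so $x\preceq_Zv$ by (A3). This again contradicts (A7).

Hence $x\in f(s,E)$, which proves (A6).

**Step 4: the model.** Put $\mathcal B_i(s)=B_Z$, where $Z=Z_i(u_{t(s)})$. By (A6) and (A2), we obtain an AGM frame. Make an atom $p\in\Gamma$ true at $s$ iff $s\subseteq|p|$, and make all other atoms false.

By induction, $s\models\psi$ iff $s\subseteq|\psi|$ for all $\psi\in\Gamma$. For a conditional, both arguments denote unions of types. Its truth value therefore depends only on the induced order of types, which is correct by Step 2. For $\mathbb B_i\psi$, the inclusion $\mathcal B_i(s)\subseteq\Vert\psi\Vert$ is equivalent to $Z_i(u_{t(s)})\subseteq|\psi|$, and $u_{t(s)}$ agrees with the points of $s$ on $\Gamma$. In particular, $\phi$ is false at the cell of $w_0$.

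It remains to check that $\Sigma$ is valid. Take a postulate in $\Sigma$ and assign subsets of $S$ to its variables. The union of each assigned subset has the form $|\chi|$. Substituting these formulas $\chi$ gives an instance of the postulate, and this instance belongs to every $u_t$.

Each constituent listed in Definition 3 is true at $s$ under the assignment iff its instance belongs to $u_{t(s)}$. For parameters this was just proved. For $\Box\alpha$ and $\mathbb B_i\alpha$ it follows from the definitions. For $\mathbb B_i(\alpha>\beta)$ it follows from (A6) and Lemma 1(b). So the postulate is true at $s$.

This proves (A), and (A4) gives (B). For (C), inspect the finitely many models within the bound, considering only the atoms in $\Gamma$. ∎

### Proof of Proposition 2

A postulate without parameters is valid in a finite AGM model iff it holds, for every state, in the total preorder of the corresponding function $F$. Up to isomorphism, a finite total preorder is given by the word $(n_1,\dots,n_k)$ of the sizes of its levels.

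(A) Write $(m_1,\dots,m_l)\sqsubseteq(n_1,\dots,n_k)$ if there are $1=j_1<\dots<j_l\le k$ with $m_h\le n_{j_h}$ for all $h$.

In that case, every postulate that holds in the second preorder holds in the first. To see this, pick $m_h$ points from level $j_h$ for each $h$, and give each of them its own cell. Add all remaining points to the cell of one chosen point of the first level. Comparing cells by their best points gives the first preorder. The constituents of a postulate have the same truth values on sets of cells as on their unions.

Higman's lemma ([18]) says that finite words over a well-quasi-order are well-quasi-ordered by domination along a subsequence. Applying it to the words with their first letters removed, and comparing first letters separately, shows that $\sqsubseteq$ is a well-quasi-order. So the words that violate some member of $\Sigma$ all lie above finitely many minimal ones. Choose a violated postulate for each minimal word, and let $\Sigma_0$ be the set of these. Then $\Sigma_0$ and $\Sigma$ are valid in the same finite AGM models, and Proposition 1 applies.

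(B) The "if" direction follows from Proposition 1(A). For the converse, take a total preorder on a finite set $S$ in which $\Sigma$ holds, and let $B$ be its first level. Put $\mathcal B(s)=B$ for all $s$. Let the states in $B$ select according to the given preorder, and put $f(s,E)=E$ for all other states. This is an AGM frame in which $F$ always comes from the given preorder. By soundness, every derivable postulate holds in that preorder. ∎

### Proof of Proposition 3

A *domino system* is a finite nonempty set $D$ with relations $C_1,C_2\subseteq D^2$. Let $g_1(a,b)=(a+1,b)$ and $g_2(a,b)=(a,b+1)$. A *tiling* is a map $T:\mathbb N^2\to D$ with $(T(s),T(g_es))\in C_e$ for all $s$ and $e=1,2$. It is undecidable whether a domino system has a tiling ([4]). Give $(a,b)$ the *color* $a+2b$ modulo 3, so that $g_e$ adds $e$ to the color.

Suppose that formulas $d_0,d_1,d_2$ (indexed modulo 3) and $p_\delta$ ($\delta\in D$) are given. Put $d=d_0\vee d_1\vee d_2$ and
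$$G_ey=\bigvee_c\big(d_c\wedge(d_{c+e}>y)\big)\qquad(e=1,2).$$
Let $\tau$ be the conjunction of the following formulas:

- $\neg(d_c\wedge d_{c'})$ for $c\ne c'$;
- $G_1d$, $G_2d$ and $\bigvee_\delta p_\delta$;
- $\neg(p_\delta\wedge G_ep_{\delta'})$ for $(\delta,\delta')\notin C_e$.

Define
$$\kappa(y)=\bigwedge_e(G_e\neg y\leftrightarrow\neg G_ey)\ \wedge\ \neg(G_1G_2y\wedge G_2G_1\neg y),$$
$$\mathrm{Grid}(y)=\mathbb Pd\ \wedge\ \mathbb B\big(d\to(\tau\wedge\kappa(y))\big)\ \wedge\ \Big(\mathbb By\to\mathbb B\big(d\to(G_1y\wedge G_2y)\big)\Big).$$

**Lemma 2.** *If a maximal consistent set $u$ of an extension of $\mathsf L$ contains $\mathrm{Grid}(\psi)$ for every formula $\psi$, then there is a tiling.*

*Proof.* The set $Y=\{w\in Z(u):d\in w\}$ is nonempty. For $w\in Y$, put $h_e(w)=\{\psi:G_e\psi\in w\}$.

Exactly one $d_c$ belongs to $w$, so $h_e(w)=\{\psi:(d_{c+e}>\psi)\in w\}$, which is deductively closed. By $\kappa$, it is maximal consistent. It belongs to $Z(u)$ by the last conjunct of Grid, and it contains $d$ by $\tau$. So $h_1$ and $h_2$ map $Y$ to itself. They commute by the last conjunct of $\kappa$.

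Fix $w\in Y$ and choose $T(a,b)$ so that $p_{T(a,b)}\in h_1^ah_2^b(w)$. By $\tau$, this is possible and gives a tiling. ∎

**Part (A).** Number the pairs (color, member of $D$) from $1$ to $k$. Put
$$\triangledown x=\neg(\top>\neg x),\qquad\partial x=\triangledown x\wedge\triangledown\neg x,$$
$$m=\triangledown^k\partial x,\qquad m_1=\partial m,\qquad m_{j+1}=\triangledown m_j\wedge\neg m_j\wedge\neg m_1\quad(1\le j<k).$$
Let $d_c$ be $\neg m\wedge(m>\bigvee_jm_j)$, where $j$ runs over the pairs with color $c$. Let $p_\delta$ be $m>\bigvee_jm_j$, where $j$ runs over the pairs with second component $\delta$. With these choices, consider the nested scheme
$$\eta=(\mathbb Px\wedge\mathbb P\neg x)\to\mathrm{Grid}(y).$$

If there is no tiling, Lemma 2 shows that $\mathsf{AGM}+\eta$ proves $\mathbb B\phi\vee\mathbb B\neg\phi$ for every $\phi$. Hence it is trivial.

Suppose that $T$ is a tiling. Let $S=\mathbb N^2\cup\{o_1,\dots,o_k\}$ and $\mathcal B(s)=S$ for all $s$. Define $f$ by the following preorders.

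- The state $o_1$ ties all states.
- The state $o_{j+1}$ has first level $\{o_j,o_{j+1}\}$, followed by all other states.
- A state $s\in\mathbb N^2$ has levels $\{s\}$, $\{g_1s,g_2s\}$, $\{o_j\}$ and then all other states, where $j$ is the number of the pair (color of $s$, $T(s)$).

Here $F(E)=E$, so this is an AGM frame.

Let $x$ denote a nonempty proper subset of $S$. Then $\partial x$ denotes a subset of $\{o_1,\dots,o_k\}$ that contains $o_1$. Hence $m$ denotes $\{o_1,\dots,o_k\}$, and $m_j$ denotes $\{o_j\}$. It follows that $d_c$ denotes the points of color $c$, that $p_\delta$ is true at $s\in\mathbb N^2$ iff $T(s)=\delta$, and that $G_ey$ is true at $s\in\mathbb N^2$ iff $y$ is true at $g_es$. So $\eta$ is valid in this frame, whereas (2) fails under a suitable valuation.

We now make $\eta$ flat. For each conditional subformula $\gamma=(\alpha>\beta)$ of $\eta$, take a new variable $z_\gamma$. Let $\chi^*$ be the result of replacing the outermost conditionals of $\chi$ by their variables. Put
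$$\theta=\Big(\bigwedge_{\gamma=(\alpha>\beta)}\mathbb B\big(z_\gamma\leftrightarrow(\alpha^*>\beta^*)\big)\Big)\to\eta^*.$$
This scheme is flat. Substituting $\gamma$ for each $z_\gamma$ derives $\eta$ from $\theta$. In the frame above, the antecedent of $\theta$ forces each $z_\gamma$ to denote the same set as $\gamma$, so $\theta$ is valid there. Thus $\mathsf{AGM}+\theta$ is trivial iff there is no tiling. Enumerating the domino systems gives the sequence $\theta_n$.

For the last assertion of (A), take a model in the sense of [6], with state set $S$ and $B=\mathcal B(s_@)$. Its function $F$ is ranked and has first level $B$. On $S\times\{0,1\}$, give both copies of a state its valuation and its rank, and let $F'$ be the resulting choice function. Let the belief relation have the constant value $B\times\{0,1\}$. States in $B\times\{0\}$ select by $F'$. Every other state $s$ selects $\{s\}$ from a set containing $s$, and otherwise selects by $F'$.

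This is an AGM model whose function $F$ is $F'$. So it has the same beliefs and contraction function on Boolean formulas as the given model. Suppose that $\phi$ is Boolean and $\mathbb P\phi\wedge\mathbb P\neg\phi$ holds. Choose $b\in B$ at which $\phi$ is false. Then $\top>\neg\phi$ is true at $(b,1)$ and false at $(b,0)$, so it is not believed equivalent to any Boolean formula. Hence, in every Boolean instance of $\theta$, either the antecedent of $\theta$ or that of $\eta^*$ is false.

**Part (B).** Now let $d_c$, $m_c$ ($c$ modulo 3) and $p_\delta$ be distinct atoms, and let $m=m_0\vee m_1\vee m_2$. Put
$$r_e(x,y)=\bigvee_c\neg\mathbb B\Big(\big(m\vee(d_c\wedge\neg x)\vee(d_{c+e}\wedge\neg y)\big)>\neg m_c\Big).$$
Let $\Sigma$ consist of the following ordinary postulates, for $e=1,2$.

- (Q1) $\mathbb Px\to\big(r_e(x,y)\vee r_e(x,\neg y)\big)$
- (Q2) $r_e(x,y)\to\mathbb Py$
- (Q3) $\mathbb Px\to\big(r_1(x,\neg x_1)\vee r_2(x_1,\neg y)\vee r_2(x,\neg x_2)\vee r_1(x_2,y)\big)$

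This set does not depend on the domino system. Put
$$\mu=\bigwedge_c\Big(\Diamond d_c\wedge\big((m\vee d_c)>\neg m\big)\wedge\big(\neg d_c\to(m>\neg m_c)\big)\Big).$$
It suffices to show that $\mathbb B(d\wedge\tau\wedge\mu)$ is consistent in $\mathsf L+\Sigma$ iff there is a tiling.

Given a tiling, take $S=\mathbb N^2\cup\{o_0,o_1,o_2\}$ and $\mathcal B(s)=\mathbb N^2$ for all $s$. A point $s$ of color $c$ has levels $\{s\}$, $\{g_1s,g_2s\}$, $\{o_c\}$ and then all other states. Each $o_c$ ties all states. Let $m_c$ denote $\{o_c\}$, and interpret $d_c$ and $p_\delta$ by the colors and the tiling. In this Lewis model, $r_e(x,y)$ says that some $s\in\mathbb N^2$ lies in $x$ and has $g_es$ in $y$. So (Q1) and (Q2) are valid, and so is (Q3), because $g_1$ and $g_2$ commute. The formula $\mathbb B(d\wedge\tau\wedge\mu)$ is true.

Conversely, let $u$ be a maximal consistent set containing this formula, and form the canonical space with $w_0=u$. We identify formulas with their clopen sets. We first show:
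$$\text{if }r_e(\phi,\psi)\in u,\text{ then some }w\in Z(u)\text{ contains }\phi\wedge G_e\psi. \tag{A8}$$
By Lemma 1(a), there are $w\in Z(u)$ and $c$ such that $m_c$ is nonempty and is at least as good in $\preceq_w$ as each of $m$, $d_c\wedge\neg\phi$ and $d_{c+e}\wedge\neg\psi$. By $\mu$, we have $d_c\in w$, and $d_j\prec_wm\preceq_wm_c$ for every $j$. Hence $d_c>\phi$ and $d_{c+e}>\psi$ belong to $w$. With (L4), this gives (A8).

Each $w\in Z(u)$ contains exactly one $d_c$ and every $\Diamond d_j$. It therefore contains at most one of $G_e\psi$ and $G_e\neg\psi$. We now apply the postulates with $y=\psi$.

- Take $x=\neg G_e\psi\wedge\neg G_e\neg\psi$ in (Q1). By (A8), both disjuncts fail. So every $w\in Z(u)$ contains exactly one of $G_e\psi$ and $G_e\neg\psi$.
- Suppose that $\mathbb B\psi\in u$, and take $x=\neg G_e\psi$ in (Q1). The first disjunct fails by (A8) and the second by (Q2). So $\mathbb BG_e\psi\in u$.
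- Take $x_1=G_2\psi$, $x_2=G_1\neg\psi$ and $x=G_1x_1\wedge G_2x_2$ in (Q3). By (A8), all four disjuncts fail. So $\mathbb B\neg(G_1G_2\psi\wedge G_2G_1\neg\psi)\in u$.

Thus $\mathrm{Grid}(\psi)\in u$ for every $\psi$, and Lemma 2 gives a tiling. ∎

### Proof of Proposition 4

Soundness of (R$_n$) is immediate from (∗).

For completeness, start from a non-theorem and define $W$, $\Gamma$, $\mathcal T$ and $u_t$ as in the proof of Proposition 1. For each type $t$, choose a finite set $Y_t\subseteq Z(u_t)$ that realizes every pair (type of $w$, restriction of $\preceq_w$ to $\mathcal T$) realized in $Z(u_t)$. Put $Y_0=\{u_t:t\in\mathcal T\}$. Let $S$ be the disjoint union of $Y_0$ and the sets $Y_t$, which we call blocks. Put $\mathcal B(s)=Y_{t(s)}$, and let each state inherit the valuation of the point it copies.

For a block $Y$, define $\rho_Y:S\to\mathcal T\cup\{\infty\}$ as follows. Put $\rho_Y(x)=t(x)$ if $x\in Y$, or if $x\in Y_0$ and its type does not occur in $Y$. Put $\rho_Y(x)=\infty$ otherwise. A state $s\in Y$ compares states by their $\rho_Y$-values, using $\preceq_s$ and placing $\infty$ last.

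Weak Centering holds, and the induced order of types is $\preceq_s$. So the formulas in $\Gamma$ keep their truth values, as in Step 4. By (A1) and (A2), each state of $Y_t$ strictly prefers all of $Y_t$ to all other states. This is condition 1 of Definition 1.

For (∗), first take $E'\subseteq E\subseteq\mathcal T$ and $s\in Y_t$. Apply (R$_n$) at $u_t$, with $\phi$ and $\psi$ defining $E$ and $E'$, and with the $\chi_k$ defining the $\preceq_s$-best types in $E'$. This gives (∗) for the preorders on $\mathcal T$ that belong to $Y_t$. Adding a common last element $\infty$ preserves the property. For subsets $E'\subseteq E$ of $S$, apply it to their images under $\rho_{Y_t}$. We thus have a finite Bonanno frame. Its size has a computable bound, so the logic is decidable.

Finally, fix $n\ge1$ and let $C=\{0,\dots,n+1\}$. Let $B$ contain a new state $s_X$ for each nonempty $X\subseteq C$ with $|X|\le n$. On $B\cup C$, let the belief relation have the constant value $B$. Give $s_X$ the levels $B$, $X$, $C\setminus X$, and let each state of $C$ tie all states. This is an AGM frame whose function $F$ has levels $B$ and $C$.

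Any $n$ or fewer points of $F(E)$ belong to a single set $f(s_X,E)$, so (R$_1$), …, (R$_n$) are valid. But (R$_{n+1}$) fails when $\phi$, $\psi$ and $\chi_k$ denote $C$, $C\setminus\{0\}$ and $\{k\}$: the state $s_{\{0\}}$ selects all $n+1$ points of $C\setminus\{0\}$, while no state of $B$ selects more than $n$ points of $C$.

Finitely many schemes of the logic are derivable from finitely many of the (R$_n$). They therefore cannot axiomatize it. ∎

## References

[1] C. Alchourrón, P. Gärdenfors & D. Makinson (1985): On the logic of theory change: partial meet contraction and revision functions. *Journal of Symbolic Logic* 50, 510–530.

[2] K. Arrow (1959): Rational choice functions and orderings. *Economica* 26, 121–127.

[3] A. Baltag & S. Smets (2008): A qualitative theory of dynamic interactive belief revision. In *Logic and the Foundations of Game and Decision Theory (LOFT 7)*, Amsterdam University Press.

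[4] R. Berger (1966): The undecidability of the domino problem. *Memoirs of the American Mathematical Society* 66.

[5] O. Board (2004): Dynamic interactive epistemology. *Games and Economic Behavior* 49, 49–80.

[6] G. Bonanno (2023): Characterization of AGM belief contraction in terms of conditionals. In *Proceedings of TARK 2023*, EPTCS 379.

[7] G. Bonanno (2025): A Kripke-Lewis semantics for belief update and belief revision. *Artificial Intelligence* 339.

[8] G. Bonanno (2025): A modal logic translation of the AGM axioms for belief revision. arXiv preprint.

[9] R. Bull (1966): That all normal extensions of S4.3 have the finite model property. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 12, 341–344.

[10] A. Chagrov & M. Zakharyaschev (1997): *Modal Logic*. Oxford University Press.

[11] A. Darwiche & J. Pearl (1997): On the logic of iterated belief revision. *Artificial Intelligence* 89, 1–29.

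[12] K. Fine (1971): The logics containing S4.3. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 17, 371–376.

[13] D. Gabbay, A. Kurucz, F. Wolter & M. Zakharyaschev (2003): *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier.

[14] P. Gärdenfors (1986): Belief revisions and the Ramsey test for conditionals. *Philosophical Review* 95, 81–93.

[15] L. Giordano, V. Gliozzi & N. Olivetti (2005): Weak AGM postulates and strong Ramsey test: a logical formalization. *Artificial Intelligence* 168, 1–37.

[16] G. Grahne (1998): Updates and counterfactuals. *Journal of Logic and Computation* 8, 87–117.

[17] A. Grove (1988): Two modellings for theory change. *Journal of Philosophical Logic* 17, 157–170.

[18] G. Higman (1952): Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 326–336.

[19] H. Leitgeb (2010): On the Ramsey test without triviality. *Notre Dame Journal of Formal Logic* 51, 21–54.

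[20] D. Lewis (1973): *Counterfactuals*. Harvard University Press.

[21] D. Lewis (1974): Intensional logics without iterative axioms. *Journal of Philosophical Logic* 3, 457–466.

[22] H. Rott (2011): Reapproaching Ramsey: conditionals and iterated belief change in the spirit of AGM. *Journal of Philosophical Logic* 40, 155–191.

[23] K. Sauerwald & C. Beierle (2022): Iterated belief change, computationally. arXiv:2202.08856.

[24] G. Turán & J. Yaggie (2015): Characterizability in belief revision. In *Proceedings of IJCAI 2015*.
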